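# Look-Ahead, Memory and Storage Capacity in a Power Network with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lyapunov optimization operates $N$ batteries with capacity of order $E$ without statistics or memory, and its standard guarantee is a cost $O(1/E)$ above that of unlimited storage. We ask how far an exact forecast of $L$ slots can reduce this gap. The inputs are i.i.d. and finite-state with unknown mean, the costs are locally quadratic, and a fixed congestion pattern leaves $k\le N$ independent prices. The controller is time-invariant, reads the storage levels at a fixed resolution, and has $m$ memory states. With $V=(mE^N)^{1/k}$, every such controller has a worst-case gap of at least a constant times**

$$
\frac1{E^2}+\min\Big\{\frac1{V\sqrt L},\ \frac1{V^{2/3}L}\Big\}.
$$

**A randomized controller attains this bound within a factor $O(\log^{12}E)$ whenever $m\ge\lceil\log E\rceil^{2k+2}$, which takes only $O(\log\log E)$ bits. With that much memory and $N=k$, the following holds up to logarithms. Look-ahead improves the gap by $\sqrt L$ until $L=E^{2/3}$, then improves it linearly in $L$, and reaches the clairvoyant limit $E^{-2}$ at $L=E^{4/3}$.**

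***Index terms*—** Energy storage, DC power network, look-ahead policy, finite memory, lower bounds

## I. Introduction

An operator of storage would like to hold conventional generation at the level that balances the network on average, and let the batteries absorb the fluctuations. That level is usually unknown. Lyapunov optimization avoids estimating it by reading a price off the current storage levels [2], [3].

Lakshminarayana, Xu, Poor and Quek [1] apply this method to a DC power network. For their algorithm, LOPN, they state a gap of order $1/E$ from the unlimited-storage cost when all capacities equal $E$. They then add a short forecast, and find numerically that the resulting algorithm, TESM, does better. Neither algorithm keeps any state apart from the storage levels. It is natural to ask how much a forecast can achieve for controllers of this kind.

The answer is understood when memory is free. For strictly convex costs, a lower bound of order $E^{-2}$ goes back to Berry and Gallager [4]. In queueing and energy harvesting models, it is approached within logarithms by using known statistics [6] or auxiliary queues [5]. Learned multipliers are another way to improve on Lyapunov optimization [7]. For Brownian input, knowing the entire future changes only the constant in front of $E^{-2}$ [8]. Look-ahead in queues with known statistics is studied in [9], and recent finite-horizon regret bounds for storage appear in [10], [11].

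Closer to our question, Leighton and Rivest [12] showed that an $n$-state machine estimates a probability with optimal mean square error $\Theta(1/n)$; see [13] for later work. Memory limits in scheduling and in partially observed control are studied in [14], [15]. These results do not settle our problem. A storage level is both a physical buffer and a record of the past, and a forecast changes how much it can record. To our knowledge, the resulting trade-off has not been determined.

### A. Summary of Results

Under the assumptions of Section II, Theorem 1 gives the lower bound in the abstract for all $m$ and $L$. Theorem 2 matches it up to logarithms once $m\ge\lceil\log E\rceil^{2k+2}$. For that value of $m$ and $N=k$, which includes one battery at one bus, the optimal gap is as follows.

| Look-ahead | Optimal gap, up to logarithms |
|---|---|
| $1\le L\le E^{2/3}$ | $E^{-1}L^{-1/2}$ |
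| $E^{2/3}\le L\le E^{4/3}$ | $E^{-2/3}L^{-1}$ |
| $L\ge E^{4/3}$ | $E^{-2}$ |

For comparison, scheduling generation at the average of the forecast has a gap of order at least $1/L$, and so needs $L$ of order $E^2$ to reach the last line.

The first line arises because the forecast is a sample from the unknown distribution. The second has a different cause. A controller that sees the fluctuations coming can cheaply round them off in advance, which frees the low-order digits of the storage levels to hold information. Cooperation helps as well: when $N>k$, the spare batteries replace $E$ by $E^{N/k}$ in the terms that involve $L$.

The lower bound uses Lindeberg's replacement method. The algorithm borrows random binning with side information from Slepian and Wolf [16], and data-defined block boundaries from [17].

Section II gives the model, Section III the lower bound, and Section IV the algorithm. Section V treats specific networks, and Section VI concludes. Proofs are in the appendices.

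## II. System Model and Problem Formulation

We use the network of [1], with $N$ of its buses carrying batteries.

*A. Energy Supply and Demand:* The state $w_t$ lists all loads and renewable outputs in slot $t$ and takes values in a finite set $\mathcal W$. Each state has a surplus vector $\xi(w)\in\mathbb R^k$, and we write $\xi_t=\xi(w_t)$. For a single bus, $\xi$ is renewable output minus load.

**Assumption 1.** The states are i.i.d. with law $P_\theta$, where $\theta$ is an unknown point of a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. The map $\theta\mapsto P_\theta$ is Lipschitz, $P_\theta(w)>0$ for all $w$, and $\mathbb E\,\xi_t=\theta$.

The vectors $\xi(w)$ then affinely span $\mathbb R^k$. Hence the covariance $\Sigma_\theta$ of $\xi_t$ is uniformly positive definite.

*B. Energy Storage:* The levels obey $x_{t+1}=x_t+z_t$ and must stay in $\prod_{i=1}^N[0,E_i]$. Here $E_i=e_iE$, with fixed $e_i>0$ and $E\ge1$. Meters of fixed resolution $\delta$ report $\hat x_t=\delta\lfloor x_t/\delta\rfloor$. The levels with a given reading form a *cell*. The meters are our addition to the model of [1]. Without them, the digits of a real-valued level could hold unlimited information.

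*C. Power Network Model:* Let $f(w,z)$ be the least generation cost of a dispatch that realizes the increments $z$ in state $w$. It is $+\infty$ if no dispatch meets the power flow, generator and charging rate constraints. In particular, feasible increments are bounded.

**Assumption 2.** There are matrices $A\in\mathbb R^{k\times N}$ and $D\in\mathbb R^{N\times k}$ with $AD=I$, vectors $\lambda_\theta\in\mathbb R^N$, and constants $c_0,C_0>0$ with the following properties. Put $z_w(a)=D(\xi(w)-a)$ and

$$
\rho_\theta(w,z)=f(w,z)-f(w,z_w(\theta))-\lambda_\theta\cdot(z-z_w(\theta)).
$$

For all $\theta\in\Theta$ and $w\in\mathcal W$:

- (a) $\rho_\theta(w,z)\ge c_0|\xi(w)-Az-\theta|^2$ for all $z$;
- (b) $\rho_\theta(w,z_w(a))\le C_0|a-\theta|^2$ for all $a$ in a fixed neighborhood of $\Theta$;
- (c) $\rho_\theta(w,z)\le C_0$ whenever $|z|\le\delta$.

Proposition 1 verifies this for DC networks with lossless batteries and $k-1$ persistently congested lines, under explicit nondegeneracy conditions. We call $a_t=\xi_t-Az_t$ the *schedule*. It is the part of the surplus that conventional generation must offset.

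*D. Cost Model and Problem Formulation:* An *$(m,L)$-controller* observes $\hat x_t$, a memory state $M_t\in\{0,\dots,m-1\}$, and the window $W_t=(w_t,\dots,w_{t+L-1})$. It draws $(z_t,M_{t+1})$ from a distribution that depends only on these observations. It must be feasible, and its initial state cannot depend on $\theta$ or on the inputs.

Since $\mathbb E\,z_{w_t}(\theta)=0$, property (a) shows that $g_{\min}(\theta)=\mathbb Ef(w_t,z_{w_t}(\theta))$ is the optimal cost with unlimited storage. The partial sums of $z_t$ are bounded, so

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ef(w_t,z_t)-g_{\min}(\theta)
=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\rho_\theta(w_t,z_t).\tag{1}
$$

Let $\mathcal G(E,m,L)$ be the infimum, over $(m,L)$-controllers, of the supremum of (1) over $\Theta$. Define

$$
V=(mE^N)^{1/k},\qquad
B=\frac1{E^2}+\min\Big\{\frac1{V\sqrt L},\frac1{V^{2/3}L}\Big\}.\tag{2}
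$$

Positive constants $c,C$ may change between occurrences. They depend on the data above, including $\delta$, but not on $E,m,L$ or $\theta$.

## III. A Lower Bound for Power Networks

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal G(E,m,L)\ge cB$ for all $E,m,L\ge1$.*

Theorem 1 is proved in Appendix A by counting pairs of a reading and a memory state. Suppose the gap is $\varepsilon^2$. The schedule must then estimate $\theta$ to within about $\varepsilon$. A window leaves about $(\varepsilon\sqrt L)^{-k}$ distinguishable values of $\theta$ plausible, and these need disjoint sets of pairs.

For each such value, the levels wander over a distance $1/\varepsilon$ in $k$ directions. Knowledge of the window can shift them by only $\varepsilon L$. Each value therefore occupies about $(\varepsilon(1+\varepsilon L))^{-k}$ pairs. Only $O(V^k)$ pairs exist, so

$$
V\varepsilon^2\sqrt L\,(1+\varepsilon L)\ge c.\tag{3}
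$$

**Remark III.1.** A feasible implementation of LOPN on metered levels is a $(1,1)$-controller. When $N=k$, no other Lyapunov function or tuning can therefore beat the order $1/E$, and no forecast of fixed length can either. This also covers TESM when it is given the true future net demands. As written in [1], TESM receives their conditional expectations, which would disclose $\theta$ and lie outside our model. □

## IV. Token based Storage Management (TSM) Algorithm

### A. Intuition

The controller would like to remember an estimate of $\theta$, called a label, but has too little memory. It reconstructs the label in every slot. The window rules out most labels. Each remaining label owns a set of storage levels, so the reading rules out most of the others. The memory selects among the few that are left.

With a long window, the set owned by a label can be thinned to a sparse set with spacing of order $\varepsilon L$. The controller cuts the future into blocks and pays off the rounding error of each block before the block begins. Having no clock, it lets the input sequence mark the block boundaries.

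### B. Tokens

Take $E$ large. Replace $L$ by $\min\{L,\lceil E^{4/3}\rceil\}$. Since $V\ge E$, this at most doubles $B$. For a large constant $K$, put

$$
h=\lceil\log E\rceil,\qquad \varepsilon^2=Kh^4B,\qquad R=h^2/\varepsilon .
$$

It follows from (2) that $\varepsilon h^4\to0$ and, for large $E$,

$$
R\le E/\sqrt K,\qquad \varepsilon^2L\le1,\qquad V\varepsilon^2\sqrt L(1+\varepsilon L)\ge h^4.\tag{4}
$$

The *labels* $\theta_j$ form a maximal $\varepsilon$-separated subset of $\Theta$ in the maximum norm. Each has an *origin* $o_j\in\prod_i[E_i/4,3E_i/4]$, to be chosen in Lemma 2.

Let $\omega_t=(w_t,\dots,w_{t+L-2})$. In slot $t$ the controller knows both $\omega_t$ and $\omega_{t+1}$. A label is *eligible* for $\omega_t$ if its maximum-norm distance from the average surplus over $\omega_t$ is at most $\varepsilon+h/\sqrt{L-1}$. When $L=1$, all labels are eligible.

A *token* for $\omega_t$ is a pair $(j,q)$ with $\theta_j$ eligible. It has an *offset* $y$ with $|y|_\infty\le4R$, an *anchor* $o_j+Dy$, a schedule $a_t$, and a *successor*. We take $K$ so large that all anchors lie in $\prod_i[E_i/8,7E_i/8]$. The remaining details depend on $\varepsilon L$. Signs are taken coordinatewise, with $\operatorname{sgn}0=0$.

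*1) Short windows, $\varepsilon L<2$:* Here $q\in\mathbb Z^k$, $|q|_\infty\le R$, and $y=q$. The schedule is $a_t=\theta_j+2\varepsilon\operatorname{sgn}q$. The successor is $(j,q')$, where $q'$ is an integer vector nearest to $A(\hat x_t-o_j)+\xi_t-a_t$.

*2) Long windows, $\varepsilon L\ge2$:* Put $b=\lfloor L/(4h^2)\rfloor\ge1$ and $\ell=4\varepsilon bh^2$. Then

$$
1\le\varepsilon L/2\le\ell\le\varepsilon L\le1/\varepsilon.\tag{5}
$$

Fix a function $\chi:\mathcal W^{h^2}\to\{0,1\}$, also chosen in Lemma 2. Slot $s$ is a *marker* if $\chi(w_s,\dots,w_{s+h^2-1})=1$. The string $\omega_t$ determines which of the slots $t,\dots,t+L-1-h^2$ are markers. Call it *regular* if, among these slots, every $bh^2$ consecutive ones contain a marker and every $b$ consecutive ones contain at most $h^2$ markers.

Let $\tau_0<\tau_1<\cdots$ be the markers of a regular $\omega_t$. Given $j$ and $q_0=q\in\ell\mathbb Z^k$, define

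$$
\beta_i=\sum_{s=\tau_i}^{\tau_{i+1}-1}(\xi_s-\theta_j),\qquad
q_{i+1}=[q_i+\beta_i]-\ell\operatorname{sgn}q_i,\qquad
\gamma_i=q_i+\beta_i-q_{i+1},\tag{6}
$$

where $[\cdot]$ rounds to a nearest point of $\ell\mathbb Z^k$ by a fixed rule. Thus $|\gamma_i|_\infty\le3\ell/2$. Because $b+bh^2+h^2<L$, these quantities are determined by $\omega_t$ whenever $\tau_i\le t+b$. Set

$$
y=q-\sum_{s=t}^{\tau_0-1}(\xi_s-\theta_j)-\sum_{i:\,\tau_i\le t+b}\Big(1-\frac{\tau_i-t}{b}\Big)\gamma_i,\tag{7}
$$

$$
a_t=\theta_j+\frac1b\sum_{i:\,t<\tau_i\le t+b}\gamma_i.\tag{8}
$$

The pair $(j,q)$ is a token if $\theta_j$ is eligible, $|q|_\infty\le R$ and $|y|_\infty\le4R$. Its successor is $(j,q_1)$ if $\tau_0=t$, and $(j,q_0)$ otherwise.

*3) Colors:* Let $\Delta$ be the constant of Lemma 1. Two tokens *conflict* if their anchors are within $2\Delta$ of each other. A string $\omega$ is *bad* if some token conflicts with more than $m-2$ others, or if the long-window rule applies and $\omega$ is not regular.

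For a bad string, put $\mathcal T(\omega)=\emptyset$. Otherwise let $\mathcal T(\omega)$ be its set of tokens, colored greedily with $1,\dots,m-1$ so that conflicting tokens get different colors.

### C. The Algorithm

**Algorithm 1 (TSM).** *Start with empty batteries and $M_0=0$. In slot $t$:*

1. *If $M_t=0$, do one of the following.*
   - *With probability $1-E^{-3}$, keep $M_{t+1}=0$ and take one step of a lazy random walk. That is, with probability $1/2$, move a uniformly chosen battery by $\pm\delta$ with a uniform sign, provided that the new cell lies within the capacity limits. Otherwise set $z_t=0$.*
   - *With probability $E^{-3}$, set $z_t=0$ and choose uniformly a token of $\mathcal T(\omega_{t+1})$ anchored in the current cell. Store its color, or $0$ if there is no such token.*
2. *If $M_t\ne0$, find the token of $\mathcal T(\omega_t)$ that has color $M_t$ and is anchored within $\Delta$ of $\hat x_t$.*
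   - *If its successor belongs to $\mathcal T(\omega_{t+1})$, apply $z_t=D(\xi_t-a_t)$ and store the color of the successor.*
   - *Otherwise set $z_t=0$ and $M_{t+1}=0$.*

A *run* is a maximal stretch of slots with $M_t\ne0$.

**Lemma 1.** *There is a constant $\Delta\ge\sqrt N\delta$ for which Step 2 always finds exactly the token whose color was stored. TSM is feasible for large $E$. Each run has a single label $\theta_j$, and its tokens have schedules with $|a_t-\theta_j|_\infty\le6\varepsilon h^4$.*

**Lemma 2.** *If $m\ge h^{2k+2}$, the origins and $\chi$ can be chosen so that $P_\theta(\omega_t\text{ is bad})\le e^{-ch^2}$ for all $\theta\in\Theta$.*

Both lemmas are proved in Appendix B. They lead to the following theorem, proved in Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, for all sufficiently large $E$, all $L\ge1$ and all $m\ge\lceil\log E\rceil^{2k+2}$,*

$$
\mathcal G(E,m,L)\le CB\log^{12}E .
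$$

Substituting into (2) gives the exponents.

**Corollary 1.** *Under Assumptions 1 and 2, let $\nu=N/k$, $m=\lceil\log E\rceil^{2k+2}$ and $L=\lceil E^s\rceil$ with $s\ge0$. Then*

$$
\lim_{E\to\infty}\frac{\log(1/\mathcal G)}{\log E}=\min\Big\{2,\ \max\Big\{\nu+\frac s2,\ \frac{2\nu}3+s\Big\}\Big\}.
$$

*The limit equals $2$ exactly when $s\ge\min\{4-2\nu,\ 2-2\nu/3\}$.*

## V. Results for Specific Networks

### A. DC Networks with a Fixed Congestion Pattern

Let the generators have bounded outputs and strictly convex quadratic costs $C_i$. Write $X$ for the available renewable output, $d$ for the load, and $\pi$ for the vector of net injections.

Select $k-1$ oriented lines. Let $\Gamma$ be the matrix whose first row is all ones and whose other rows are the negated shift factors of these lines. Let $F$ have first entry zero, followed by the negated line limits. Every feasible flow satisfies

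$$
\Gamma\pi-F\in\{0\}\times\mathbb R_+^{k-1}.\tag{9}
$$

Let $A$ consist of the columns of $\Gamma$ at the storage buses, and put $\xi(w)=\Gamma(X-d)-F$. For $p\in\mathbb R^k$, let $G(p)$ maximize $p\cdot\Gamma G-\sum_iC_i(G_i)$ within the generator limits. Put $a(p)=-\Gamma G(p)$.

**Proposition 1.** *Suppose that the batteries are lossless, that $A$ has a right inverse $D$, and that all increments with $|z|\le\delta$ are feasible in every state. Suppose also that, on an open convex set $\mathcal O$ of vectors $p$:*

1. *$p_2,\dots,p_k$ and the nodal prices $\Gamma^{\mathsf T}p$ are nonnegative;*
2. *$a(p)$ agrees with an invertible affine map;*
3. *in every state, generation $G(p)$, full use of renewables and increments $z_w(a(p))$ respect the rate limits and the other line limits.*

*Then Assumption 2 holds for every compact convex $\Theta\subset a(\mathcal O)$.*

The proof is in Appendix D.

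### B. A Three-Bus Network

Join three buses in a triangle with equal susceptances. Line $(1,2)$ has limit $1$, and the other lines have ample capacity. The generators have range $[0,20]$ and costs $10G+G^2/2$, $30G+G^2/2$ and $20G+G^2/2$. The net demands are independent and equal $9$ or $11$. The batteries are lossless with rate limit $3$, and $\delta\le1$.

Here $k=2$, and $\Gamma$ has rows $(1,1,1)$ and $(-1,1,0)/3$. At $p=(30,25.5)$ we get $G(p)=(11.5,8.5,10)$ and $a(p)=(-30,1)$. The latter is the mean surplus when every mean demand is $10$. Let $\Theta$ be a small ball around this point, with mean demands affine in $\theta$. Take $m$ as in Corollary 1.

- With batteries at buses 1 and 2, take $D=A^{-1}$. The increments at $p$ are at most $2.5$, so Proposition 1 applies. The table of Section I holds, and the gap $E^{-2}$ needs $L=E^{4/3}$, up to logarithms.
- With a third battery, let $D$ have columns $(1,1,1)/3$ and $(-3,3,0)/2$. The increments at $p$ are at most $2$, and $\nu=3/2$. Up to logarithms, the gap is $E^{-3/2}L^{-1/2}$ until it reaches $E^{-2}$ at $L=E$.

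## VI. Conclusions

Under Assumptions 1 and 2, expression (2) bounds from below the gap of every finite-memory controller with metered levels. It is tight up to logarithms once the controller has a suitable $O(\log\log E)$ bits. Look-ahead and spare batteries can thus replace memory, at exchange rates set by the number of independent prices.

We have not shown that the lower bound can be attained with $m=1$ in general, nor determined the logarithmic factor. TSM establishes achievability and is not meant as a practical design. It relies on exact forecasts, exact actuation and a long random search. Its extension to Markovian inputs is open.

## Appendix A: Proof of Theorem 1

Fix a controller, and write its worst-case gap as $c_0\varepsilon^2$. For a given $\theta$, put $Y_t=Ax_t$ and $u_t=\theta-a_t$. By (1) and Assumption 2(a),

$$
Y_{t+1}=Y_t+(\xi_t-\theta)+u_t,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|u_t|^2\le\varepsilon^2.\tag{10}
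$$

**Step 1: The term $E^{-2}$.** Over any $n$ consecutive slots, the second and fourth moments give $\mathbb E|\sum(\xi_t-\theta)|\ge c\sqrt n$. Meanwhile $Y$ changes by at most $CE$. Take $n=\lceil C'E^2\rceil$ with $C'$ large. Then $\sum\mathbb E|u_t|\ge cE$ on every such block, so $\varepsilon\ge c/E$. This step holds even for a clairvoyant controller.

**Step 2: A level that is independent of the window.** For $t\ge L$, define

$$
\tilde Y_t=Y_t-\sum_{s=t-L}^{t-1}u_s=Y_{t-L}+\sum_{s=t-L}^{t-1}(\xi_s-\theta).
$$

The decisions before slot $t-L$ use no input later than $w_{t-2}$. Hence $\tilde Y_t$ is independent of $(w_t,w_{t+1},\dots)$. Moreover,

$$
\tilde Y_{t+1}=\tilde Y_t+(\xi_t-\theta)+u_{t-L}.\tag{11}
$$

Let $n=\lfloor c_1/\varepsilon^2\rfloor$, where $c_1$ is a small constant fixed below, and put $t_0=n+L+1$. From now on, $t$ is uniform on $\{t_0,\dots,T\}$ and independent of everything else. By (10), we can take $T$ so large that $\mathbb E|u_{t-i}|^2\le2\varepsilon^2$ for $0\le i\le t_0$.

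**Lemma 3.** *There is a constant $r_0$ with the following property. If $U\subset\mathbb R^k$ is Borel and $\mathbb P(\tilde Y_t\in U)\ge1/4$, then the $r_0$-neighborhood $U^+$ of $U$ has volume at least $c\varepsilon^{-k}$.*

*Proof.* Let $\varphi_j$ be the convolution of $\mathbf 1_{U^+}$ with the $\mathcal N(0,j\Sigma_\theta)$ density. Differentiating the density gives

$$
\|\nabla\varphi_j\|_\infty\le Cj^{-1/2},\qquad
\|\nabla^3\varphi_j\|_\infty\le Cj^{-3/2},\qquad
\|\varphi_j\|_\infty\le Cj^{-k/2}\operatorname{vol}(U^+).
$$

For a constant $j_0$ and $j_0\le j\le n$, put $v_j=\mathbb E\varphi_j(\tilde Y_{t-j+j_0})$. Expand the argument of $\varphi_j$ by one step of (11).

Deleting the term $u$ changes $v_j$ by at most $C\varepsilon j^{-1/2}$. Next replace the independent increment $\xi-\theta$ by a Gaussian with the same mean and covariance. By Taylor's theorem, this changes the value by at most $Cj^{-3/2}$, and the result is $v_{j+1}$. Summing over $j$,

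$$
|v_{j_0}-v_n|\le C\varepsilon\sqrt n+Cj_0^{-1/2}.
$$

Choose $j_0$ large and $c_1$ small so that the right side is at most $1/16$. Choose $r_0$ so that an $\mathcal N(0,j_0\Sigma_\theta)$ vector has norm below $r_0$ with probability at least $1/2$. Then $v_{j_0}\ge1/8$, and so

$$
1/16\le v_n\le Cn^{-k/2}\operatorname{vol}(U^+).
$$

This proves the claim when $n\ge j_0$. Otherwise $\varepsilon\ge c$, and the claim holds because $U^+$ contains a ball of radius $r_0$. □

**Step 3: Each parameter value needs many states.** Write $\sigma_t=(\hat x_t,M_t)$. It takes at most $CV^k$ values. Let $\alpha(\sigma,W)$ be the mean schedule chosen on observing $(\sigma,W)$. This function does not depend on $\theta$. Define

$$
S_\theta(W)=\{\sigma:\ |\alpha(\sigma,W)-\theta|\le10\varepsilon\}.
$$

By Jensen's and Markov's inequalities, $\mathbb P(\sigma_t\notin S_\theta(W_t))\le0.02$. Also $\mathbb E|Y_t-\tilde Y_t|\le\sqrt2\,\varepsilon L$, so $\mathbb P(|Y_t-\tilde Y_t|>20\varepsilon L)\le0.08$.

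Let $U_\theta(W)$ be the closed $20\varepsilon L$-neighborhood of the images under $A$ of the cells that occur in $S_\theta(W)$. We have shown that

$$
\mathbb P\big(\tilde Y_t\in U_\theta(W_t)\big)\ge0.9.
$$

Let $\Omega_\theta$ be the set of windows $W$ for which $\mathbb P(\tilde Y_t\in U_\theta(W))\ge1/4$. Since $\tilde Y_t$ and $W_t$ are independent, $P_\theta^{\otimes L}(\Omega_\theta)\ge3/4$.

The $r_0$-neighborhood of $U_\theta(W)$ has volume at most $C|S_\theta(W)|(1+\varepsilon L)^k$. Lemma 3 therefore gives

$$
|S_\theta(W)|\ge c\,\big(\varepsilon(1+\varepsilon L)\big)^{-k}\qquad\text{for }W\in\Omega_\theta.\tag{12}
$$

**Step 4: Counting.** Fix an interior point $\theta_0$ of $\Theta$. By Assumption 1, the relative entropy between $P_\theta$ and $P_{\theta_0}$ is at most $C|\theta-\theta_0|^2$. Pinsker's inequality then shows that $P_{\theta_0}^{\otimes L}(\Omega_\theta)\ge1/2$ for all $\theta$ in a ball of radius $c/\sqrt L$ about $\theta_0$.

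A maximal $21\varepsilon$-separated subset of this ball has at least $c(\varepsilon\sqrt L)^{-k}$ points. For each $W$, the sets $S_\theta(W)$ of these points are disjoint. Sum their sizes, average over $W\sim P_{\theta_0}^{\otimes L}$, and use (12):

$$
CV^k\ge c\,(\varepsilon\sqrt L)^{-k}\big(\varepsilon(1+\varepsilon L)\big)^{-k}.
$$

This is (3). If $\varepsilon L\le1$, it gives $\varepsilon^2\ge c/(V\sqrt L)$. Otherwise it gives $\varepsilon^2\ge c/(V^{2/3}L)$. Together with Step 1, this proves the theorem. □

## Appendix B: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

A run starts with its anchor in the same cell as the true level. We show by induction along the run that the anchor stays within a constant distance of the level.

*Short windows.* All increments lie in the range of $D$, and $(I-DA)D=0$. Hence $(I-DA)(x_t-o_j)$ is constant during the run, and it is $O(1)$ at the start. The successor rule gives

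$$
|A(x_t-o_j)-q|\le C.\tag{13}
$$

These two facts imply $|x_t-o_j-Dq|\le C$.

*Long windows.* Let $y'$ be the offset of the successor for $\omega_{t+1}$. We claim that

$$
y'-y=\xi_t-a_t.\tag{14}
$$

Suppose first that $\tau_0>t$. The first sum in (7) loses the term $\xi_t-\theta_j$. Each weight in the second sum increases by $1/b$, and a marker at $t+b+1$ enters with weight zero. By (8), this gives (14).

Suppose now that $\tau_0=t$. In $y$, the first sum is empty and $\gamma_0$ has weight one. In $y'$, the first sum is $\beta_0-(\xi_t-\theta_j)$ and $\gamma_0$ is absent. The other weights change as before. Since $q_1-\beta_0=q_0-\gamma_0$, we again obtain (14). The level and the anchor thus move by the same vector.

In both cases the anchor is within a constant $\Delta$ of the reading. Any other token anchored within $\Delta$ of the reading conflicts with the stored one, and so has a different color. This completes the induction.

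Successors keep their label. For short windows, $|a_t-\theta_j|_\infty\le2\varepsilon$. For long windows, regularity and (8) give

$$
|a_t-\theta_j|_\infty\le\frac{3\ell h^2}{2b}=6\varepsilon h^4.
$$

For large $E$, every increment is therefore feasible by Assumption 2(b) or 2(c). Anchors are at distance at least $cE$ from the capacity limits, and the random walk respects these limits by construction. □

### B. Proof of Lemma 2

Choose the origins independently and uniformly. Choose the values of $\chi$ independently, each equal to one with probability $1/b$. Fix $\theta$.

**Step 1: Regularity.** Two substrings of length $h^2$ at different positions agree with probability at most $(\max_wP_\theta(w))^{h^2}\le e^{-ch^2}$. This follows by revealing the later substring one letter at a time, and it holds even if they overlap.

If all such substrings of $\omega_t$ are distinct, the marker indicators are independent under the choice of $\chi$. A given interval of length $bh^2$ then has no marker with probability at most $e^{-h^2}$. A given interval of length $b$ has more than $h^2$ markers with probability at most $1/(h^2)!$. Since $L$ is polynomial in $E$, a union bound shows that regularity fails with probability at most $e^{-ch^2}$.

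**Step 2: Conflicts.** Fix $\chi$ and $\omega_t$, with $\omega_t$ regular in the long-window case. The tokens and their offsets do not depend on the origins.

By (4), at most $C(h/(\varepsilon\sqrt L))^k$ labels are eligible. Each has at most $C(R/(1+\varepsilon L))^k$ tokens, by (5) in the long-window case.

Fix a possible reading, and count the tokens anchored within $3\Delta$ of it. Each token is counted with probability at most $CE^{-N}=Cm/V^k$. By (4), the mean count is at most

$$
m\left(\frac{Ch^3}{V\varepsilon^2\sqrt L(1+\varepsilon L)}\right)^k\le\frac m6
$$

for large $E$.

Different labels contribute independently, and each contributes at most $Ch^{2k}$. Indeed, $D$ is injective, so the counted offsets of one label lie in a ball of constant radius. For short windows, this leaves $O(1)$ tokens. For long windows, the first sum in (7) does not depend on $q$, and the second is at most $3\ell h^2/2$ in maximum norm. This confines $q\in\ell\mathbb Z^k$ to a ball of radius $C\ell h^2$.

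We use the Chernoff bound in the following form: a sum of independent $[0,u]$-valued variables with mean at most $m/6$ reaches $m$ with probability at most $2^{-m/u}$. Here this probability is at most $e^{-ch^2}$, because $m\ge h^{2k+2}$. Take a union bound over the $O(E^N)$ readings. If every count is below $m$, no token conflicts with more than $m-2$ others.

**Step 3: One choice for all $\theta$.** Take a $1/L$-net of $\Theta$ with $O(L^k)$ points. By Steps 1 and 2, some choice of origins and $\chi$ makes the sum over the net of the probabilities of a bad string at most $e^{-ch^2}$. If $|\theta-\theta'|\le1/L$, the likelihood ratio of any string $\omega_t$ is at most $(1+C/L)^L\le C$. The bound therefore extends to all of $\Theta$. □

## Appendix C: Proof of Theorem 2

Fix $\theta$, and divide time into epochs of $T=\lceil E^{3N+5}\rceil$ slots. Call an epoch *good* if both of the following hold on the epoch extended by $L+1$ slots: no string $\omega_t$ is bad, and every interval $I$ satisfies

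$$
\Big|\sum_{s\in I}(\xi_s-\theta)\Big|_\infty\le h\sqrt{|I|}.\tag{15}
$$

By Lemma 2 and Hoeffding's inequality, an epoch is good with probability at least $1-E^{-2}$ for large $E$. Every slot has $\rho_\theta\le C$, so the other epochs contribute $O(E^{-2})$ to (1).

Condition on the whole input sequence and on the state at the start of a good epoch. The only remaining randomness is that of the controller. We will use the inequality

$$
h\sqrt n-\varepsilon n\le R/4\qquad(n\ge0).\tag{16}
$$

**Step 1: A correct run lasts until the epoch ends.** Choose a label with $|\theta_j-\theta|_\infty\le\varepsilon$. By (15), it is eligible throughout the epoch. We show that $(j,0)$ is always a token, and that all successors in a run started from it are tokens. Such a run is called *correct*.

*Short windows.* Consider one coordinate of $A(x_t-o_j)$. While it exceeds the constant in (13), the same coordinate of $q$ is positive. Its increment is then at most the corresponding coordinate of $\xi_t-\theta$, minus $\varepsilon$. By (15) and (16), it never exceeds $C+R/4$. The lower bound is symmetric, so $|q|_\infty\le R$.

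*Long windows.* Each block has length at most $bh^2\le L/4$. By (4) and (15), the sum of $\xi_s-\theta_j$ over any subinterval of a block has maximum norm at most $h/\varepsilon$.

Consider one coordinate of the recursion (6), started at zero. A step from a nonpositive value ends at a value no larger than $h/\varepsilon+3\ell/2\le R/2$. A step from a positive value, over a block of length $n$, adds at most

$$
\sum_{\text{block}}(\xi_s-\theta)+\varepsilon n-\frac\ell2\ \le\ \sum_{\text{block}}(\xi_s-\theta)-\varepsilon n,
$$

because $\ell/2=2\varepsilon bh^2\ge2\varepsilon n$. By (15) and (16), consecutive steps of this kind add at most $R/4$ in total. The lower bound is symmetric, so $|q|_\infty\le R$.

Whenever $|q|_\infty\le R$, equations (5) and (7) give

$$
|y|_\infty\le R+h/\varepsilon+3\ell h^2/2\le4R.
$$

This proves both claims.

**Step 2: Every run is cheap or short.** Consider a run with label $\theta_i$.

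If $|\theta_i-\theta|_\infty\le8\varepsilon h^4$, then Lemma 1 and Assumption 2(b) give $\rho_\theta\le C\varepsilon^2h^8$ in all of its slots but the last. Call these slots *cheap*.

Otherwise, some coordinate of $\theta-a_t$ has a fixed sign and magnitude at least $\varepsilon$ throughout the run. Since $Ax_t$ stays in a set of diameter $CE$, the number $n$ of slots of the run within the epoch satisfies $\varepsilon n-h\sqrt n\le CE$. By (4), $n\le CE^2$.

**Step 3: A correct run is found quickly.** An *attempt* is a stretch of random walk steps ending with a slot that uses the second option of Step 1 of the algorithm. Its length is geometric with mean $E^3$ and is independent of the walk.

The walk is lazy and symmetric on a grid whose sides have order $E$, so its spectral gap is at least $cE^{-2}$. After $CE^2\log E$ steps, it is in any prescribed cell with probability at least $cE^{-N}$. An attempt lasts that long with probability at least $1/2$.

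Suppose the attempt ends at a time $t$ within the epoch. Given $t$ and the inputs, the anchor of $(j,0)\in\mathcal T(\omega_{t+1})$ lies in a fixed cell. There are at most $C\varepsilon^{-k}R^k\le CE^{2k}$ tokens to choose from. Consequently each attempt, conditionally on the past, either starts a correct run or outlasts the epoch with probability at least $cE^{-N-2k}\ge cE^{-3N}$.

By Step 1, the expected number of attempts in the epoch is at most $CE^{3N}$. Each has conditional mean length $E^3$ and is followed by at most one run. By Step 2, which also covers a run in progress at the start, the expected number of slots that are not cheap is at most $CE^{3N+3}$.

Averaging over the epoch, the gap (1) is at most

$$
C\varepsilon^2h^8+\frac{CE^{3N+3}}T+\frac C{E^2}\le CBh^{12},
$$

uniformly in $\theta$. □

## Appendix D: Proof of Proposition 1

Let $\psi(p)=\max_G\{p\cdot\Gamma G-\sum_iC_i(G_i)\}$. Its gradient is $-a(p)$, so on $\mathcal O$ it has a constant positive definite Hessian $Q$. Define $\phi$ on $a(\mathcal O)$ by

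$$
\phi(a(p))=-\psi(p)-p\cdot a(p)=\sum_iC_i(G_i(p)).
$$

Then $\phi$ is quadratic, with Hessian $Q^{-1}$ and gradient $\nabla\phi(a(p))=-p$.

Take any feasible dispatch with generation $G$ and increments $z$, and put $a=\xi(w)-Az$. Let $p\in\mathcal O$. By (9) and the first condition, $p\cdot(\Gamma\pi-F)\ge0$. Restoring any curtailed renewable output can only increase this expression, because the nodal prices are nonnegative. Hence $p\cdot(\Gamma G+a)\ge0$. With $a'=a(p)$, it follows that

$$
f(w,z)\ge-\psi(p)-p\cdot a=\phi(a')+\nabla\phi(a')\cdot(a-a').\tag{17}
$$

The dispatch in the third condition has $\Gamma\pi=F$ and is feasible. It attains equality in (17), so $f(w,z_w(a'))=\phi(a')$.

Set $\lambda_\theta=-A^{\mathsf T}\nabla\phi(\theta)$. Then

$$
\rho_\theta(w,z)=f(w,z)-\phi(\theta)-\nabla\phi(\theta)\cdot(a-\theta).
$$

For $z=z_w(a)$ with $a\in a(\mathcal O)$, this equals $\tfrac12(a-\theta)^{\mathsf T}Q^{-1}(a-\theta)$, which proves (b).

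For general feasible $z$, the vector $a$ is bounded. Hence $a'=\theta+\eta(a-\theta)$ lies in $a(\mathcal O)$ for a small fixed $\eta\in(0,1)$. Substituting it in (17) gives

$$
\rho_\theta(w,z)\ge(\eta-\eta^2/2)\,(a-\theta)^{\mathsf T}Q^{-1}(a-\theta),
$$

which proves (a). Finally, (c) holds because increments with $|z|\le\delta$ are feasible and generation is bounded. □
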